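# A Euclidean Parameter That Is Efficiently Estimable on Every Smooth Surface but Not without Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaassen and Susyanto (2015) turn an efficient estimator of the Euclidean parameter in a semiparametric model into an efficient estimator for the submodel in which this parameter lies on a given surface. We show that their theorem has no converse, not even a weak one. For any prescribed rate, however slow, a regular model with bounded and consistently estimable information bound is constructed that has two properties. An efficient estimator exists on every continuously differentiable embedded surface of lower dimension. Without a constraint, every estimator fails to attain the prescribed rate at Lebesgue almost every value of the Euclidean parameter, for a nuisance parameter depending on that value.

Efficiency is meant pointwise here, as it is in their theorem. If it holds uniformly over all straight lines and over the nuisance parameter, then a converse is valid on bounded parameter sets, provided the information is bounded above and below and the efficient influence function is continuous in the Euclidean parameter.

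## 1. Introduction

We observe i.i.d. random variables $X_1,\dots,X_n$ with distribution in a regular semiparametric model
$$
\mathcal P=\{P_{\theta,G}:\theta\in\mathbb R^k,\ G\in\mathcal G\},\qquad k\ge2. \tag{1.1}
$$
Regularity means that for fixed $G$ the root density $\sqrt{p(\theta,G)}$ is continuously Fréchet differentiable in $\theta$, with nonsingular Fisher information; see Bickel, Klaassen, Ritov and Wellner (1993). Write $\tilde\ell(\cdot;\theta,G)$ for the efficient influence function of $\theta$ and $I^{-1}(\theta,G)$ for its covariance matrix, the information bound. An estimator $\hat\theta_n$ is efficient within $\mathcal P$ if at every $(\theta,G)$
$$
\sqrt n(\hat\theta_n-\theta)-\Delta_n(\theta,G)\to_{P_{\theta,G}}0,
\qquad
\Delta_n(\theta,G)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell(X_i;\theta,G). \tag{1.2}
$$

By a *surface* we mean an injective, continuously differentiable map $f:N\to\mathbb R^k$, with $N\subset\mathbb R^d$ open and $1\le d<k$, that has a Jacobian $\dot f$ of full rank and a continuous inverse on $f(N)$. It defines the submodel $\mathcal Q_f=\{P_{f(\nu),G}:\nu\in N,\ G\in\mathcal G\}$. Suppose $\mathcal P$ has a least favorable sequence of regular parametric submodels. Klaassen and Susyanto (2015), KS for short, prove a convolution theorem for $\nu$ within $\mathcal Q_f$. By that theorem a regular estimator of $\nu$ is efficient if it is asymptotically linear in
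$$
\big(\dot f^TI\dot f\big)^{-1}\dot f^TI\,\tilde\ell(\cdot;f(\nu),G),
\qquad \dot f=\dot f(\nu),\quad I=I(f(\nu),G). \tag{1.3}
$$
Under a somewhat stronger condition on the inverse of $f$, they construct such an estimator from any $\hat\theta_n$ satisfying (1.2). Klaassen and Susyanto (2016) do the same for constraints given by equations.

So a single assumption, the existence of $\hat\theta_n$, yields efficient estimators on all these surfaces. We ask whether that assumption is necessary. One might expect so, since any two parameter values lie on a line, and since properties such as infinite differentiability can be checked along curves (Boman, 1967).

Our first main result, Theorem 4.1, shows that the assumption is far from necessary. Given any positive sequence $\varepsilon_n\to0$, there is a regular model in which every $\mathcal Q_f$ admits an efficient estimator, while every estimator $T_n$ of $\theta$ satisfies
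$$
\limsup_{n\to\infty}P_{\theta,G(\theta)}\big(|T_n-\theta|>\varepsilon_n\big)\ge\tfrac12
\quad\text{for Lebesgue almost all }\theta. \tag{1.4}
$$
Here $\theta\mapsto G(\theta)$ is a fixed map. The parameter is built for this purpose, but it is a smooth one. We observe a normal vector with unknown mean and an independent discrete variable with unknown distribution $G$, and $\theta$ is an infinitely differentiable function of this mean and of $\sqrt G\in\ell_2$.

Our second main result, Theorem 6.1, identifies what is missing. Under two regularity conditions, which the example satisfies, estimators that are efficient *uniformly* over all straight lines and all $G$ can be combined into an efficient estimator of $\theta$ on any bounded open set.

The example works as follows. Remote binary digits of $\theta$ encode a key, and the parity of this key shifts the normal mean. The discrete variable reveals shares of the key, which hide its parity until the sample is enormous. A surface, however, leaves a set of candidate keys among which one share almost always identifies the true one. The difficulty is to find an encoding that achieves this for all surfaces at once, and this is done in Section 2. The model is defined in Section 3, the lower bound is proved in Section 4, and the constrained estimators are given in Section 5. Section 6 treats the uniform converse, and Section 7 contains examples and related literature. A counting argument is deferred to Appendix A.

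Our problem differs from that of Klaassen and Putter (2005). They also pass from submodels to the full model, but they estimate the nuisance parameter and assume that an efficient estimator of $\theta$ is available. It also differs from the question whether finite information bounds can always be attained, which Ritov and Bickel (1990) answered in the negative; see Example 7.3.

## 2. Keys, Shares and Sparse Families of Cubes

We use the replicated secret sharing scheme of Ito, Saito and Nishizeki (1987). Fix integers $1\le a<t$ and call the elements of $[t]=\{1,\dots,t\}$ *colors*. Let $\mathcal J$ be the collection of $a$-element subsets of $[t]$, and put $L=\binom ta$. A *key* is an element $x=(x_J)$ of $\mathcal K=\{0,1\}^{\mathcal J}$. Its *parity* $\sigma(x)\in\{0,1\}$ is $\sum_Jx_J$ modulo 2.

For $U\subset[t]$, let $\pi_Ux$ be obtained from $x$ by setting to zero all coordinates $x_J$ with $J\cap U\ne\emptyset$. The *share* of $x$ with color $c$ is $\pi_cx=\pi_{\{c\}}x$. Shares have two elementary properties.

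**(S1)** If $x$ is uniformly distributed over the keys of a given parity, then the joint distribution of its shares for at most $a$ given colors does not depend on that parity. Indeed, some $J\in\mathcal J$ contains these colors, and flipping $x_J$ changes the parity but none of these shares.

**(S2)** Two distinct keys have the same share for at most $a$ colors. Indeed, if they differ at $J$, all such colors belong to $J$.

Let $0<\eta<1$. A set $B\subset\mathcal K$ is *decodable* if there is a map $[t]\times\mathcal K\to\mathcal K$ that, for every $x\in B$, sends $(c,\pi_cx)$ to $x$ for all but at most $\eta t$ colors $c$. A color $c$ is *ambiguous* for $x$ in $B$ if $\pi_cx'=\pi_cx$ for some other $x'\in B$. A nonempty set $B$ is *crowded* if each of its elements has more than $\eta t$ ambiguous colors in $B$.

A set without crowded subsets is decodable. To see this, remove its elements one by one, each time choosing an element with at most $\eta t$ ambiguous colors in the set that is left. Decode a share as the element removed last among those having this share. An element $x$ is then decoded wrongly only at colors that were ambiguous for it at the time of its removal.

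Crowded sets are large and scarce. In Appendix A we prove that for fixed $a$, $\eta$ and $\alpha>0$, and for all sufficiently large $t$,
$$
\begin{aligned}
&\text{every crowded set has at least }2^{\eta t/a}\text{ elements, and}\\
&\text{for every }M\text{ there are at most }M^{\alpha M}\text{ crowded sets of size }M.
\end{aligned}\tag{2.1}
$$

Now let $t$ be a multiple of $ka$, so that $k$ divides $L=\frac ta\binom{t-1}{a-1}$. Dyadic cubes are taken half-open, and one of side $2^{-h}$ is said to have depth $h$. The cube $[0,1)^k$ consists of $2^L$ cubes of depth $L/k$, which we call *cells*. Given $D\ge1$ and $0<\gamma\le1$, a family of cells is *sparse* if, for each $h=0,\dots,L/k$, it is covered by at most $D2^{h(k-\gamma)}$ cubes of depth $h$. Subfamilies of sparse families are sparse.

Let $\varphi$ be a uniformly distributed bijection from the cells to the keys. Fix a set $B$ of $M$ keys and define $h\le L/k$ by $2^{hk}\le M<2^{(h+1)k}$. If $\varphi^{-1}(B)$ is sparse, it lies in a union of cubes of depth $h$ with volume at most $D2^{-h\gamma}\le2DM^{-\gamma/k}$. There are at most $2^{2^{hk}}\le2^M$ such unions. The $M$ cells of $\varphi^{-1}(B)$ are a sample without replacement, so
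$$
\Pr\big(\varphi^{-1}(B)\text{ is sparse}\big)\le\big(4DM^{-\gamma/k}\big)^M .
$$
By (2.1) with $\alpha=\gamma/(2k)$, the probability that some crowded set has a sparse preimage is at most
$$
\sum_{M\ge2^{\eta t/a}}\big(4DM^{-\gamma/(2k)}\big)^M,
$$
which is less than 1 for large $t$. This yields the following result.

**Proposition 2.1.** *Given $k,a,\eta,D$ and $\gamma$, for every sufficiently large multiple $t$ of $ka$ there is a bijection $\varphi$ from the cells to the keys that maps every sparse family onto a decodable set.*

## 3. The Model and Its Information Bound

Fix a positive sequence $\varepsilon_n\to0$. Put $r_j=2^{-j-4}$, $\eta_j=1/(j+1)$ and $\tau_0=n_0=1$. Let $\kappa_1\ge1$ be the constant from (3.5) below, which depends on $k$ only. For $j=1,2,\dots$ we make three choices in turn.

1. Choose a negative integer power $\delta_j$ of 2 with
$$
\delta_j\le\min\Big\{4^{-j}\tau_{j-1},\ \frac{r_j^{\,j+1}}{\kappa_1},\ \frac{r_j^2}{j\big(k+\sum_{i<j}|\mathcal Z_i|\big)}\Big\}. \tag{3.1}
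$$
2. Choose $n_j>n_{j-1}$ with $\varepsilon_{n_j}\le\delta_j/4$, and then a negative integer power $\rho_j$ of 2 with $\rho_j\le\delta_j/(4n_j)$.
3. Apply Proposition 2.1 with $a=n_j$, $\eta=\eta_j$, $D=j\rho_j^{-k}$ and $\gamma=1/j$, to obtain $t_j\ge2n_j$, $L_j$, $\mathcal K_j$ and $\varphi_j$. Put $\tau_j=\rho_j2^{-L_j/k}$ and $\mathcal Z_j=\{j\}\times[t_j]\times\mathcal K_j$.

These choices imply
$$
\sum_{i>j}\delta_i\le2\delta_{j+1}\le\rho_j. \tag{3.2}
$$
Dyadic cubes in $\mathbb R^k$ of side $\rho_j$ are called *$j$-blocks*, and those of side $\tau_j$ are called *$j$-cells*. Identifying each $j$-block with $[0,1)^k$ by translation and scaling, we use $\varphi_j$ to label every $j$-cell with a key. Every $(j-1)$-cell is a union of $j$-blocks.

Let $\mathcal Z=\bigcup_j\mathcal Z_j$, and let $\mathcal G$ be the set of all everywhere positive probability mass functions on $\mathcal Z$. A sequence $K=(K_1,K_2,\dots)\in\prod_j\mathcal K_j$ determines an element $G_K$ of $\mathcal G$ as follows. First draw a level $j$ with probability $2^{-j}$. Then, with probability $\eta_j$, report a uniformly distributed element of $\mathcal Z_j$. Otherwise report $(j,c,\pi_cK_j)$ with $c$ uniform on $[t_j]$.

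We work in the Hilbert space $\mathbb H=\mathbb R^k\times\ell_2(\mathcal Z)$, with points $w=(\mu,s)$. On both $\ell_2(\mathcal Z)$ and $\mathbb H$, let $\Pi_j$ set to zero the coordinates $s_z$ of level greater than $j$.

If $K_i\neq K_i'$, then by (S2) the conditional distributions of $G_K$ and $G_{K'}$ at level $i$ have $\ell_1$-distance at least $2(1-\eta_i)(1-n_i/t_i)\ge\frac12$. Their square roots therefore have $\ell_2$-distance at least $\frac14$. Hence
$$
\big\|\Pi_j\big(\sqrt{G_K}-\sqrt{G_{K'}}\big)\big\|\ge2^{-j/2-2}>4r_j
\quad\text{if }K_i\ne K_i'\text{ for some }i\le j. \tag{3.3}
$$

We say that $\theta$ *fits* $K$ if, for every $j$, it lies in the closure of a $j$-cell with label $K_j$. With $e$ the first unit vector of $\mathbb R^k$, put
$$
\beta(K)=\sum_j\delta_j\sigma(K_j),\qquad
W=\big\{\big(\theta+\beta(K)e,\sqrt{G_K}\big):\theta\text{ fits }K\big\}.
$$
The set $W$ is closed in $\mathbb H$. Indeed, the fitting pairs form a closed subset of $\mathbb R^k\times\prod_j\mathcal K_j$, the second factor is compact, and $\beta(K)$ and $\sqrt{G_K}$ are continuous in $K$.

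We extend $\beta$ from $W$ to a smooth function on $\mathbb H$ by means of bump functions. Such functionals are a standard source of lower bounds; see Nemirovski (2000) and Section 7 of Koltchinskii and Zhilova (2018). Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Fix also a $C^\infty$ probability density with compact support in the open unit ball of $\mathbb R^k$.

For $v=(v_1,\dots,v_j)\in\mathcal K_1\times\dots\times\mathcal K_j$, let $s_v$ be the common value of $\Pi_j\sqrt{G_K}$ for sequences $K$ that begin with $v$. Let $W_v$ be the set of $\mu$ with $(\mu,\sqrt{G_K})\in W$ for some such $K$. Let $g_v$ be the indicator of the open $2r_j$-neighborhood of $W_v$, convolved with the fixed density scaled to radius $r_j$. Thus $g_v$ equals 1 within distance $r_j$ of $W_v$ and 0 beyond distance $3r_j$. Define
$$
b_j(\mu,s)=\sum_v\sigma(v_j)\,g_v(\mu)\,\chi\big(\|\Pi_js-s_v\|^2/r_j^2\big),
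\qquad b=\sum_j\delta_jb_j. \tag{3.4}
$$
By (3.3) the finitely many terms of $b_j$ have disjoint supports. By scaling, the Fréchet derivatives therefore satisfy
$$
\sup_{w}\big\|b_j^{(l)}(w)\big\|\le\kappa_lr_j^{-l},\qquad l=0,1,\dots, \tag{3.5}
$$
with constants $\kappa_l\geq 1$ that depend only on $l$, $k$ and the two fixed functions. In view of (3.1), $b$ is $C^\infty$ with bounded derivatives of every order, and $\|\nabla b\|\le\frac12$.

Put
$$
\vartheta(\mu,s)=\mu-b(\mu,s)e .
$$
For fixed $s$ this is a diffeomorphism of $\mathbb R^k$, and $|\vartheta(\mu,s)-\vartheta(\mu',s)|\ge\frac12|\mu-\mu'|$. Our model for $X=(Y,Z)\in\mathbb R^k\times\mathcal Z$ is
$$
P_{\theta,G}=\mathcal N\big(\mu(\theta,G),\mathrm{Id}\big)\times G,
\qquad\text{where }\ \vartheta\big(\mu(\theta,G),\sqrt G\big)=\theta. \tag{3.6}
$$
For fixed $G$ it is a smoothly reparametrized normal location family, so the model is regular.

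We need to know how $b$ behaves on and off $W$. If $w=(\mu,\sqrt{G_K})\in W$, then (3.4) gives
$$
b_j(w')=\sigma(K_j)\quad\text{whenever }\|\Pi_j(w'-w)\|\le r_j. \tag{3.7}
$$
Hence $b(w)=\beta(K)$ and $\nabla b(w)=0$. In particular,
$$
\mu(\theta,G_K)=\theta+\beta(K)e\quad\text{if }\theta\text{ fits }K. \tag{3.8}
$$

Next put $\operatorname{dist}_j(w)=\inf_{w'\in W}\|\Pi_j(w-w')\|$. This function is 1-Lipschitz, and $b_j$ vanishes where $\operatorname{dist}_j>4r_j$. Since $\|w'-\Pi_jw'\|=2^{-j/2}$ for $w'\in W$, the numbers $\operatorname{dist}_j(w)$ increase to the distance from $w$ to $W$. So every $w\notin W$ has a neighborhood $V$ and an index $j_0$ such that
$$
\operatorname{dist}_j>4r_j\ \text{ for all }j\ge j_0,
\qquad b=\sum_{j<j_0}\delta_jb_j\qquad\text{on }V. \tag{3.9}
$$
In both cases $\nabla b(w)$ has only finitely many nonzero coordinates.

We now compute the information bound at $P_{\theta,G}$. Write $w=(\mu,s)=(\mu(\theta,G),\sqrt G)$ and $A=\mathrm{Id}-e\,\nabla_\mu b(w)^T$, and put
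$$
\tilde\ell(y,z;\theta,G)=A(y-\mu)-\frac e2\Big(\frac1{s_z}\frac{\partial b}{\partial s_z}(w)-\langle\nabla_sb(w),s\rangle\Big). \tag{3.10}
$$
This function has mean zero and covariance matrix
$$
\Sigma(w)=AA^T+\tfrac14\big(\|\nabla_sb(w)\|^2-\langle\nabla_sb(w),s\rangle^2\big)ee^T. \tag{3.11}
$$
On $\{\|s\|=1\}$ the right-hand side is continuous and has eigenvalues in $[\frac14,3]$.

Consider a regular parametric submodel through $P_{\theta,G}$ with score $g$. Its marginals are differentiable in quadratic mean, with scores $E(g\mid Y)$ and $E(g\mid Z)$. Hence $\mu$ has derivative $E[(Y-\mu)g^T]$ along the submodel, and $s$ has derivative $(\frac12s_zE(g^T\mid Z=z))_z$ in $\ell_2$. By the chain rule,
$$
\text{the derivative of }\theta\text{ along the submodel is }E[\tilde\ell g^T]. \tag{3.12}
$$

To obtain a least favorable submodel at $P_0=P_{\theta_0,G_0}$, evaluate $\tilde\ell$ and $\Sigma$ there. Tilt $P_0$ by the normalized factor $\exp\{(\theta-\theta_0)^T\Sigma^{-1}\tilde\ell\}$. The function $\tilde\ell$ is the sum of an affine function of $y$ and a function of $z$ with finitely many values. The tilted distribution is therefore of the form $\mathcal N(\tilde\mu(\theta),\mathrm{Id})\times\psi(\theta)$, with $\psi(\theta)\in\mathcal G$ and with $\tilde\mu$ and $\sqrt\psi$ smooth. Its score at $\theta_0$ is $\Sigma^{-1}\tilde\ell$.

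By (3.12), $\vartheta(\tilde\mu(\theta),\sqrt{\psi(\theta)})=\theta+o(|\theta-\theta_0|)$. It follows that $\mu(\theta,\psi(\theta))=\tilde\mu(\theta)+o(|\theta-\theta_0|)$. So the smooth family $\{P_{\theta,\psi(\theta)}:\theta\in\mathbb R^k\}$ also has score $\Sigma^{-1}\tilde\ell$ at $\theta_0$. Its Fisher information is nonsingular everywhere, because the argument for (3.12) gives $E[\tilde\ell g^T]=\mathrm{Id}$ at each of its points. This family is thus regular and least favorable.

Finally, let $\bar Y_n$ be the mean of the $Y_i$, let $\hat G_n$ be the empirical mass function of the $Z_i$, and put $\hat w_n=(\bar Y_n,\sqrt{\hat G_n})$. By the law of large numbers and Scheffé's lemma, $\hat w_n\to w$ in $\mathbb H$ almost surely. We summarize.

**Proposition 3.1.** *The model (3.6) is regular and has a least favorable regular parametric submodel at every point. The efficient influence function is (3.10), and the information bound $I^{-1}(\theta,G)=\Sigma(w)$ has eigenvalues in $[\frac14,3]$. The statistics $\vartheta(\hat w_n)$ and $\hat I_n=\Sigma(\hat w_n)^{-1}$ estimate $\theta$ and $I(\theta,G)$ consistently.*

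## 4. Lower Bound and Main Result

Let $K_j(\theta)$ be the label of the $j$-cell that contains $\theta$, and put $G(\theta)=G_{K(\theta)}$. Since $\theta$ fits $K(\theta)$, formula (3.8) applies. For an arbitrary estimator $T_n$ write
$$
p_j(\theta)=P_{\theta,G(\theta)}\big(|T_{n_j}-\theta|>\varepsilon_{n_j}\big).
$$

Fix a $(j-1)$-cell $R$ and two $j$-blocks $C$ and $C'=C+\delta_je$ inside it. We compare two priors for $\theta$, namely the uniform distributions on
$$
\{\theta\in C:\sigma(K_j(\theta))=1\}\qquad\text{and}\qquad\{\theta\in C':\sigma(K_j(\theta))=0\}. \tag{4.1}
$$

Under both priors, $K_1,\dots,K_{j-1}$ have the same fixed values and the remaining keys are independent. The key $K_j$ is uniform given its parity, and the later keys are uniform. Given the levels, the noise indicators and the colors, $Z_1,\dots,Z_{n_j}$ involve at most $n_j$ shares of $K_j$. By (S1), their joint distribution is the same under both priors.

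Let $\mu^*$ be the lower corner of $C'$ shifted by $\sum_{i<j}\delta_i\sigma(K_i)e$. By (3.8) and (3.2), the mean of $Y$ is within $(\sqrt k+1)\rho_j$ of $\mu^*$ under both priors. Replacing it by $\mu^*$ changes the distribution of $n_j$ observations by at most $\frac12\sqrt{n_j}(\sqrt k+1)\rho_j$ in total variation. After this replacement the two mixture distributions of the sample coincide. Their original total variation distance is therefore at most
$$
\omega_j=(\sqrt k+1)\sqrt{n_j}\,\rho_j\to0 .
$$

The distance between $C$ and $C'$ is $\delta_j-\rho_j>2\varepsilon_{n_j}$, so $T_{n_j}$ cannot be within $\varepsilon_{n_j}$ of both. Consequently the averages of $p_j$ over the two sets in (4.1) add up to at least $1-\omega_j$.

These sets have volume $\rho_j^k/2$ each, and they are all disjoint as $C$ varies. A fraction $1-\delta_j/\tau_{j-1}\ge1-4^{-j}$ of the $j$-blocks in $R$ can serve as $C$. Summing over them gives
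$$
\int_Rp_j(\theta)\,d\theta\ge\tfrac12(1-\omega_j)(1-4^{-j})\operatorname{vol}(R).
$$
Any bounded measurable set $S$ can be approximated in measure by a finite union of dyadic cubes, and this is a union of $(j-1)$-cells for all large $j$. As $0\le p_j\le1$, Fatou's lemma yields
$$
\int_S\limsup_jp_j\ \ge\ \limsup_j\int_Sp_j\ \ge\ \tfrac12\operatorname{vol}(S).
$$
Since $S$ is arbitrary, (1.4) follows.

Call $\Gamma\subset\mathbb R^k$ *thin* if it is a countable union of bounded sets of upper box dimension less than $k$. Every set of packing dimension less than $k$ is thin. So is the image of a surface, since $f$ is Lipschitz on each closed ball in $N$. We have now established parts (i) and (iii) of our main result. Part (ii) is proved in the next section.

**Theorem 4.1.** *Let $k\ge2$ and let $\varepsilon_n\to0$ be positive. There is a regular semiparametric model (1.1) with the following properties.*

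*(i) Least favorable regular parametric submodels exist everywhere, and the information bound has eigenvalues in $[\frac14,3]$. Both $\theta$ and the bound can be estimated consistently.*

*(ii) For every thin set $\Gamma$ there is an estimator of $\theta$ that satisfies (1.2) for all $\theta\in\Gamma$ and all $G\in\mathcal G$. For every surface $f$ there is an estimator of $\nu$ that is efficient at every point of $\mathcal Q_f$.*

*(iii) There is a map $\theta\mapsto G(\theta)\in\mathcal G$ such that every estimator $T_n$ satisfies (1.4).*

If $\sqrt n\,\varepsilon_n\to\infty$, part (iii) excludes $\sqrt n$-consistent estimation even when $\theta$ is known to lie in an arbitrarily small ball, or in any other set of positive Lebesgue measure. The theorem makes no claim about null sets that are not thin.

## 5. Efficient Estimators under Constraints

Let $\Gamma$ be thin. We can write it as the union of an increasing sequence of sets $\Gamma_j$ such that
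$$
\Gamma_j\text{ meets the closures of at most }j\,2^{h(k-1/j)}\text{ dyadic cubes of depth }h,\quad h=0,1,\dots \tag{5.1}
$$
Indeed, if $\Gamma=\bigcup_iE_i$ as in the definition, each union $E_1\cup\dots\cup E_i$ satisfies this bound for all large $j$. Take for $\Gamma_j$ the largest such union with $i\le j$ that satisfies it, or the empty set if there is none.

Consider the $j$-cells whose closure meets $\Gamma_j$, and record only their positions within their $j$-blocks. By (5.1), the resulting family of cells of $[0,1)^k$ is covered, for each $h$, by at most $j\rho_j^{-k}2^{h(k-1/j)}$ cubes of depth $h$. It is therefore sparse. By Proposition 2.1 the set $B_j$ of its labels is decodable with $\eta=\eta_j$.

Let $\hat K_j$ be the result of applying a decoding map for $B_j$ to the first $Z_i$ of level $j$. If there is no such observation, let $\hat K_j$ be the zero key. For $1/\delta_j\le n<1/\delta_{j+1}$ and $j\ge2$, define
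$$
\hat\theta_n^\Gamma=\bar Y_n-\Big[\sum_{i<j}\delta_ib_i(\hat w_n)+\delta_j\,\sigma(\hat K_j)\,\mathbf 1\{\operatorname{dist}_{j-1}(\hat w_n)\le r_j\}\Big]e. \tag{5.2}
$$
For smaller $n$ take $\bar Y_n$. Thus the low levels of $b$ are estimated by substitution, the current level is decoded from a single observation, and the higher levels are dropped.

**Theorem 5.1.** *In the model (3.6), the estimator $\hat\theta_n^\Gamma$ satisfies (1.2) for all $\theta\in\Gamma$ and $G\in\mathcal G$.*

**Proof.** Put $w=(\mu(\theta,G),\sqrt G)$. Note that $j\to\infty$ as $n\to\infty$.

First let $w\notin W$, and take $V$ and $j_0$ from (3.9). With probability tending to one, $\hat w_n\in V$. On this event and for $j>j_0$, the indicator in (5.2) vanishes and $\hat\theta_n^\Gamma=\vartheta(\hat w_n)$. By (3.9) this is a smooth function of $\bar Y_n$ and of the square roots of finitely many relative frequencies, all of which have positive limits. The delta method gives (1.2) with the influence function (3.10).

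Now let $w\in W$. By (3.8) we have $G=G_K$ for a sequence $K$ that $\theta$ fits, and $\mu=\theta+\beta(K)e$. Moreover $\tilde\ell=y-\mu$, because $\nabla b(w)=0$. For large $j$ we have $\theta\in\Gamma_j$ and hence $K_j\in B_j$. Decoding can fail only if level $j$ is not observed, if the observation used is noise, or if it has one of at most $\eta_jt_j$ exceptional colors. Since $n\ge4^j$,
$$
P_{\theta,G}(\hat K_j\ne K_j)\le(1-2^{-j})^n+2\eta_j\to0 .
$$
Furthermore, $E(\sqrt{\hat G_n(z)}-\sqrt{G(z)})^2\le\operatorname{var}\hat G_n(z)/G(z)\le1/n$. So Markov's inequality and (3.1) give
$$
P_{\theta,G}\big(\|\Pi_{j-1}(\hat w_n-w)\|>r_j\big)\le\frac{k+\sum_{i<j}|\mathcal Z_i|}{nr_j^2}\le\frac1j .
$$
Outside these two events, (3.7) shows that the bracket in (5.2) equals $\sum_{i\le j}\delta_i\sigma(K_i)$. By (3.2) we then have
$$
\big|\hat\theta_n^\Gamma-\theta-(\bar Y_n-\mu)\big|\le2\delta_{j+1}<2/n,
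$$
which implies (1.2). $\square$

It remains to estimate $\nu$, for which we use the update of KS, Theorem 4.1. Let $f$ be a surface and $\Gamma=f(N)$. Choose $\bar\nu_n$ from a countable dense subset of $N$ so as to minimize $|f(\nu)-\hat\theta_n^\Gamma|$ up to $1/n$.

Under $P_{f(\nu),G}$, Theorem 5.1 gives $f(\bar\nu_n)-f(\nu)=O_p(n^{-1/2})$. Since the inverse of $f$ is continuous, $\bar\nu_n$ is consistent. Since $\dot f(\nu)$ has full rank, it is even $\sqrt n$-consistent. With $\hat I_n$ from Proposition 3.1, put
$$
\hat\nu_n=\bar\nu_n+\big(\dot f^T(\bar\nu_n)\hat I_n\dot f(\bar\nu_n)\big)^{-1}\dot f^T(\bar\nu_n)\hat I_n\big[\hat\theta_n^\Gamma-f(\bar\nu_n)\big]. \tag{5.3}
$$
Linearizing $f$ at $\nu$, we obtain
$$
\hat\nu_n-\nu=\big(\dot f^TI\dot f\big)^{-1}\dot f^TI\big(\hat\theta_n^\Gamma-f(\nu)\big)+o_p(n^{-1/2}).
$$
So $\hat\nu_n$ is asymptotically linear in (1.3). By (3.12), the covariance of (1.3) with the score of any regular parametric submodel of $\mathcal Q_f$ is the derivative of $\nu$ along that submodel. Le Cam's third lemma then shows that $\hat\nu_n$ is regular. Hence it is efficient, and the proof of Theorem 4.1 is complete.

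## 6. A Converse under Uniformity

We return to a general regular model (1.1) in which $\theta$ has an efficient influence function at every point. We impose two conditions.

**(A)** For some $\Lambda\geq 1$, the eigenvalues of all $I(\theta,G)$ lie in $[1/\Lambda,\Lambda]$.

**(B)** For each $G$, the map $\theta\mapsto\tilde\ell(\cdot;\theta,G)\sqrt{p(\theta,G)}$ is continuous in $L_2$.

By Lemma 2.3 of Klaassen and Putter (2005), which rests on Schick (2001), condition (B) implies
$$
\Delta_n(\zeta_n,G)-\Delta_n(\theta,G)+\sqrt n(\zeta_n-\theta)\to_{P_{\theta,G}}0 \tag{6.1}
$$
for every deterministic sequence $\zeta_n=\theta+O(n^{-1/2})$.

Let $\lambda$ be a straight line with direction $u$. By (1.3), efficiency of a $\lambda$-valued estimator $T_n^\lambda$ under the constraint $\theta\in\lambda$ amounts to
$$
\sqrt n(T_n^\lambda-\theta)-\frac{u^TI(\theta,G)\Delta_n(\theta,G)}{u^TI(\theta,G)u}\,u\to_{P_{\theta,G}}0. \tag{6.2}
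$$

**Theorem 6.1.** *Assume (A) and (B). Suppose there are estimators $T_n^\lambda$ for which (6.2) holds uniformly over all lines $\lambda$, all $G\in\mathcal G$, and all $\theta\in\lambda$ in any given bounded set. Then for every bounded open set $\Theta_0$ there is an estimator that satisfies (1.2) on $\Theta_0\times\mathcal G$.*

**Proof.** We first build a preliminary estimator from tests, by the method of Le Cam (1973) and Birgé (1983). Let $\Theta_1$ be a ball containing the $\sqrt k$-neighborhood of $\Theta_0$. By (A) and (6.2) there are $M$ and $m_0\ge1$ such that
$$
P_{\theta,G}\big(\sqrt m\,|T_m^\lambda-\theta|\ge M\big)\le\tfrac14
\qquad\text{for all }\lambda,\ G,\ \theta\in\lambda\cap\Theta_1\text{ and }m\ge m_0 .
$$
Put $C=\max\{4M^2,\,m_0(\operatorname{diam}\Theta_1)^2\}$. For two points of $\Theta_1$ at distance $r>0$, let $\lambda$ be the line through them and let $m=\lceil C/r^2\rceil$. Then $m_0\le m\le2C/r^2$.

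Compute $T_m^\lambda$ on $\lfloor n/m\rfloor$ disjoint subsamples. Let each value vote for the nearer of the two points, and declare a winner by majority, with ties broken arbitrarily. If one of the points is the true parameter, each vote goes to it with probability at least $\frac34$. By Hoeffding's inequality it loses with probability at most $\exp(-\lfloor n/m\rfloor/8)\le2\exp(-nr^2/(16C))$.

For $\zeta$ in the finite grid $n^{-1/2}\mathbb Z^k\cap\Theta_1$, let $R_n(\zeta)$ be the largest distance from $\zeta$ to a grid point that beats it, or 0 if there is none. Let $\bar\theta_n$ minimize $R_n$. Of any two grid points one beats the other, so $|\bar\theta_n-\zeta|\le R_n(\zeta)$ for every grid point $\zeta$. Hence
$$
P_{\zeta,G}\big(\sqrt n\,|\bar\theta_n-\zeta|\ge x\big)\le\sum_{z\in\mathbb Z^k,\ |z|\ge x}2\exp\big(-|z|^2/(16C)\big),\qquad x>0 .
$$
Take for $\zeta$ the grid point nearest to $\theta\in\Theta_0$. By contiguity, $\bar\theta_n$ is $\sqrt n$-consistent under $P_{\theta,G}$.

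Next we recover $\Delta_n$ from finitely many lines, without estimating the information matrix. Let $\mathcal S$ be the compact set of symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$. For $(\Delta,S)\in\mathbb R^k\times\mathcal S$ and $u\neq0$, put
$$
\Phi_u(\Delta,S)=\frac{u^TS\Delta}{u^TSu},\qquad
\Phi=(\Phi_u)_{u\in\mathcal U},\qquad \mathcal U=\{0,1,2,3\}^k\setminus\{0\}.
$$
The map $\Phi$ is continuous. Since $\mathcal U$ contains the unit vectors, $|\Delta|\le\Lambda^2|\Phi(\Delta,S)|$.

We claim that $\Phi(\Delta,S)=\Phi(\Delta',S')$ implies $\Delta=\Delta'$. The cubic polynomial $(u^TS\Delta)(u^TS'u)-(u^TS'\Delta')(u^TSu)$ then vanishes on $\{0,1,2,3\}^k$, and hence everywhere. So $\Phi_u(\Delta,S)=\Phi_u(\Delta',S')$ for all $u\ne0$. The points $\Phi_u(\Delta,S)u$, together with the origin, form the set $\{h:h^TS(\Delta-h)=0\}$. This is an ellipsoid, or a single point, with center $\Delta/2$. The claim follows.

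For a grid point $\zeta$, define $V_n(\zeta)=(V_{n,u}(\zeta))_{u\in\mathcal U}$ by
$$
\sqrt n\big(T_n^{\zeta+\mathbb Ru}-\zeta\big)=V_{n,u}(\zeta)\,u .
$$
Let $\hat\Delta_n(\zeta)$ be the first component of a measurable choice of $(\Delta,S)$ that minimizes $|\Phi(\Delta,S)-V_n(\zeta)|$ up to $1/n$.

Consider deterministic grid points $\zeta_n=\theta+O(n^{-1/2})$. Under $P_{\zeta_n,G}$ the vectors $\Delta_n(\zeta_n,G)$ are tight by (A), and (6.2) gives
$$
V_n(\zeta_n)=\Phi\big(\Delta_n(\zeta_n,G),I(\zeta_n,G)\big)+o_p(1).
$$
The bound $|\Delta|\le\Lambda^2|\Phi|$ makes $\hat\Delta_n(\zeta_n)$ tight as well. By the claim and compactness, $\hat\Delta_n(\zeta_n)=\Delta_n(\zeta_n,G)+o_p(1)$. Contiguity and (6.1) now yield
$$
\sqrt n(\zeta_n-\theta)+\hat\Delta_n(\zeta_n)-\Delta_n(\theta,G)\to_{P_{\theta,G}}0 .
$$
For each $x$, the number of grid points within $x/\sqrt n$ of $\theta$ is bounded in $n$. We may therefore substitute $\bar\theta_n$ for $\zeta_n$. Thus $\bar\theta_n+n^{-1/2}\hat\Delta_n(\bar\theta_n)$ satisfies (1.2). $\square$

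**Remark 6.1.** The model (3.6) satisfies (A) by Proposition 3.1, and it satisfies (B) by (3.10) and the continuity of $\nabla b$. By Theorem 4.1 it admits estimators for which (6.2) holds pointwise on every line. Taking $\sqrt n\,\varepsilon_n\to\infty$, we see that the uniformity in Theorem 6.1 cannot be dropped, even if lines are replaced by all surfaces.

## 7. Examples

We give two consequences of the construction and compare it with the classical example of an unattainable bound. Throughout, $\sqrt n\,\varepsilon_n\to\infty$.

**Example 7.1. Countably many constraints.** A countable union of thin sets is thin. In the model (3.6), a single estimator therefore satisfies (1.2), for all $G$, on the dense union of all hyperplanes with rational coefficients. The update (5.3) turns it into an efficient estimator on each of these hyperplanes. By Theorem 4.1(iii), no estimator satisfies (1.2) for all $G$ on any open set of values of $\theta$.

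**Example 7.2. Surfaces of a given dimension.** Let $1\le d<k$. Construct the model (3.6) in dimension $d+1$, and append independent normal observations with unit variances and means $\theta_{d+2},\dots,\theta_k$. The projection of a surface of dimension at most $d$ on the first $d+1$ coordinates is thin in $\mathbb R^{d+1}$. So (5.2), the additional sample means and (5.3) give an efficient estimator on every such surface. On the $(d+1)$-dimensional flat $\theta_{d+2}=\dots=\theta_k=0$ the additional observations are pure noise, and the lower bound of Section 4 applies unchanged. Hence, for every $d$, efficient estimability on all surfaces of dimension $d$ fails to imply it in dimension $d+1$.

**Example 7.3. Integrated squared density.** Ritov and Bickel (1990) show that the integral of a squared density has a finite information bound and yet, without smoothness assumptions, cannot be estimated at any polynomial rate. Their work is the closest precedent for Theorem 4.1(iii), and the idea of defeating all estimators along a rapidly increasing sequence of sample sizes goes back to it. Such a functional does not by itself settle the converse of the theorem of KS. If it is taken as the first coordinate of $\theta$, with independent normal means as the other coordinates, then the difficulty persists on every line parallel to the first axis. In our model the difficulty also concerns the first coordinate only. But the keys on which it depends are spread over all $k$ coordinates, and by Proposition 2.1 every constraint of lower dimension removes it.

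## Appendix A. Additional Proofs

We prove (2.1). Logarithms are to base 2. For $F\subset\mathcal K$ and $x\in F$, put $F_U(x)=\{x'\in F:\pi_Ux'=\pi_Ux\}$. Let $U$ be a random subset of $[t]$ that meets each $J\in\mathcal J$ with probability at most $q$. Then every nonempty $F$ satisfies
$$
E\sum_{x\in F}\log|F_U(x)|\le q\,|F|\log|F|. \tag{A.1}
$$
This is a form of Shearer's inequality (Chung, Graham, Frankl and Shearer, 1986). To verify it, let $\xi$ be uniform on $F$, order $\mathcal J$, and write $H$ for entropy. For fixed $U$,
$$
\frac1{|F|}\sum_{x\in F}\log|F_U(x)|=H(\xi\mid\pi_U\xi)\le\sum_{J\cap U\ne\emptyset}H\big(\xi_J\mid\xi_{J'},\,J'<J\big).
$$
Averaging over $U$ bounds the right-hand side by $qH(\xi)=q\log|F|$.

Let $B$ be crowded and of size $M$. Apply (A.1) to $B$ with $U$ a single uniformly distributed color, so that $q=a/t$. This gives $\eta\le(a/t)\log M$, which is the first half of (2.1).

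For the second half we show that $B$ has a short description. Put $u=\lfloor\sqrt t\rfloor$, with $t$ so large that $(a+1)u\le t$. Draw disjoint $u$-element subsets $U_0,\dots,U_a$ of $[t]$ uniformly at random, and let $U$ be their union. By (A.1),
$$
E\sum_{x\in B}\log|B_U(x)|\le a(a+1)t^{-1/2}M\log M. \tag{A.2}
$$

Call $x\in B$ *poor* for $U_i$ if fewer than $\eta u/2$ of its ambiguous colors lie in $U_i$. By the inequality of Hoeffding (1963) for sampling without replacement, this has probability at most $\exp(-\eta^2u/2)$.

Let $F\subset B$ be a fiber of $\pi_{U_i}$ that contains no point that is poor for $U_i$. If $x\in F$ and $x'\in B$ have the same share for a color in $U_i$, then $x'\in F$. So (A.1), applied to $F$ with a single color drawn uniformly from $U_i$, gives $\eta/2\le(a/u)\log|F|$. Thus $|F|\ge2^{\eta u/(2a)}$. The number of other fibers is at most the number of poor points. Therefore
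$$
E\sum_{i=0}^a|\pi_{U_i}B|\le(a+1)M\big(2^{-\eta u/(2a)}+\exp(-\eta^2u/2)\big)\le\frac M{3L}. \tag{A.3}
$$
The last inequality holds for $t$ large in terms of $a$ and $\eta$, because $L\le t^a$.

By Markov's inequality applied to (A.2) and (A.3), some choice of $U_0,\dots,U_a$ satisfies
$$
|\pi_{U_i}B|\le\frac ML\quad(0\le i\le a),\qquad
\sum_{y\in\pi_UB}M_y\log M_y\le3a(a+1)t^{-1/2}M\log M. \tag{A.4}
$$
Here $M_y$ is the number of $x\in B$ with $\pi_Ux=y$. We count the sets $B$ of size $M$ for which such a choice exists, by specifying four things in turn.

1. *The sets $U_0,\dots,U_a$.* There are at most $(a+2)^t$ possibilities.
2. *The projections $\pi_{U_i}B$.* Each is a nonempty set of at most $M/L$ among the $2^L$ keys, so each has at most $2^M$ possibilities. They determine $\pi_UB=\pi_U(\pi_{U_0}B)$.
3. *The numbers $M_y$.* These are positive integers with sum $M$, so there are at most $2^M$ possibilities.
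4. *The fibers of $\pi_U$ in $B$.* Each $J\in\mathcal J$ misses at least one of the $a+1$ disjoint sets $U_i$. Hence a key $x$ is determined by $\pi_{U_0}x,\dots,\pi_{U_a}x$. Each of the known sets $\pi_{U_i}B$ has at most $M_y$ points that $\pi_U$ maps to $y$. The fiber over $y$ is therefore an $M_y$-element subset of a known set of at most $M_y^{a+1}$ keys. By (A.4), all fibers together have at most
$$
\prod_yM_y^{(a+1)M_y}\le M^{3a(a+1)^2t^{-1/2}M}
$$
possibilities.

The number of crowded sets of size $M$ is thus at most
$$
(a+2)^t\,2^{(a+2)M}\,M^{3a(a+1)^2t^{-1/2}M}.
$$
For large $t$ this is at most $M^{\alpha M}$, simultaneously for all $M\ge2^{\eta t/a}$. There are no crowded sets of smaller size, so (2.1) is proved.

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press, Baltimore.

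Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

Boman, J. (1967). Differentiability of a function and of its compositions with functions of one variable. *Math. Scand.* **20** 249–268.

Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* **43** 23–37.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom '87* 99–102.

Klaassen, C. A. J. and Putter, H. (2005). Efficient estimation of Banach parameters in semiparametric models. *Ann. Statist.* **33** 307–346.

Klaassen, C. A. J. and Susyanto, N. (2015). Semiparametrically efficient estimation of constrained Euclidean parameters. arXiv:1508.03416.

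Klaassen, C. A. J. and Susyanto, N. (2016). Semiparametrically efficient estimation of Euclidean parameters under equality constraints. arXiv:1606.07749.

Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Lecture Notes in Math. **1738**. Springer, Berlin.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Schick, A. (2001). On asymptotic differentiability of averages. *Statist. Probab. Lett.* **51** 15–23.
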